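# Sharp error bounds for stagewise minimization of the β-power divergence (0 < β < 1) over a finite dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract** Naito and Eguchi bounded the expected excess U-divergence of a stagewise density estimator by a remainder of order $R=M^{-1}+\varepsilon+n^{-1/2}$. Here $M$ is the number of steps, $\varepsilon$ the approximation bound and $n$ the sample size. We determine how far this can be improved for the β-power divergence with $0<\beta<1$ and a fixed finite dictionary of bounded densities. We construct three densities on which the exact algorithm has excess error at least $cM^{-(1+\beta)}$ for every $M$. Conversely, for every such dictionary the expected excess error is at most $CR^{1+\beta}$, where $C$ depends on the dictionary but not on the target density. In the worst case over dictionaries and targets, the exponent cannot be raised in any of the three terms. The results extend to functions $U$ of power type. If $U$ is unrestricted, the order $1/M$ cannot be improved by any prescribed factor tending to zero, even for three densities.

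**Keywords** Density estimation · Stagewise minimization · U-divergence · Lower bound · Finite dictionary

## 1 Introduction

Stagewise methods build a density estimator by adding one element of a dictionary, called a word, at each step. Klemelä (2007) gave non-asymptotic error bounds for such a method under the $L_2$ loss. Naito and Eguchi (2013) extended the method and the bounds to the U-divergence. A principal new case is the β-power divergence with $0<\beta<1$, for which the estimator is a power mean of the selected words.

Let $X_1,\dots,X_n$ be a random sample from a density $f$ on $\mathbb R^d$. Theorem 1 of Naito and Eguchi bounds the excess divergence after $M$ steps by the sum of an optimization error of order $1/M$, the approximation bound $\varepsilon$, and a sampling error. The usual example showing that $1/M$ is sharp needs more than $M$ words (Jaggi 2013). Their dictionary is finite, however, so that example does not describe what happens as the algorithm continues.

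The purpose of this paper is to find the right order of the remainder for a fixed finite dictionary. For the β-power divergence with $0<\beta<1$ and bounded words, the whole remainder can be raised to the power $1+\beta$, and in general to no higher power. The lower bound uses three words, one of which is useless but is selected again and again. The upper bound holds uniformly in $f$. It needs no condition on the location of the best combination of words, although the Hessian of the loss can degenerate there.

Section 2 recalls the U-divergence. Section 3 gives the algorithm and reviews related results. The bounds are stated in Sect. 4, the three-word dictionary is described in Sect. 5, and Sect. 6 discusses the scope of the results. Proofs are in the Appendices.

## 2 U-divergence and U-loss function

Let $U$ be convex and increasing, with derivative $u$, and let $\xi=u^{-1}$. Integrals without limits are over $\mathbb R^d$. The U-loss of a nonnegative function $g$ and its empirical version are
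$$L_U(g)=\int U(\xi(g))-\int f\,\xi(g),\qquad \widehat L_U(g)=\int U(\xi(g))-\frac1n\sum_{i=1}^n\xi(g(X_i)).$$
The U-divergence is $D_U(f,g)=L_U(g)-L_U(f)$.

We consider the case where $\xi(0)$ is finite. Translating the argument of $U$ changes neither the divergence nor the estimator, so we take $\xi(0)=0$. Our bounds are expressed through
$$\rho(r)=r\,\xi(r).$$

**Example 1** (β-power divergence) In this normalization, the divergence of Basu et al. (1998) has
$$U(t)=\frac{(\beta t)^{1+1/\beta}}{1+\beta},\qquad \xi(r)=\frac{r^\beta}{\beta},\qquad \rho(r)=\frac{r^{1+\beta}}{\beta}.$$

## 3 Estimator and algorithm

### 3.1 Algorithm

Let $\mathcal D=\{\phi_1,\dots,\phi_N\}$ be a fixed dictionary of bounded densities. Put $v_j=\xi(\phi_j)$, and let $P$ be the convex hull of $v_1,\dots,v_N$. A probability vector $\lambda$ *represents* $h\in P$ if $h=\sum_j\lambda_jv_j$.

Let $\varepsilon\ge0$ and $\pi_0=1$. At step $k=0,\dots,M-1$ the algorithm selects an index $j_k$ and sets
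$$h_k=(1-\pi_k)h_{k-1}+\pi_kv_{j_k}.$$
The selection must be *admissible*, meaning that
$$\widehat L_U(u(h_k))\le\min_j\widehat L_U\big(u((1-\pi_k)h_{k-1}+\pi_kv_j)\big)+\pi_k\varepsilon. \tag{1}$$
A *run* is a sequence of admissible selections, and the estimator is $\hat f=u(h_{M-1})$. Except in Theorem 1, we use the mixing coefficients of Naito and Eguchi,
$$\pi_k=\frac{\theta}{k+\theta},\qquad\theta\ge2. \tag{2}$$

The excess error of $g$ is
$$\mathcal E(g)=L_U(g)-\min_{h\in P}L_U(u(h)).$$
It equals $D_U(f,g)-\min_{h\in P}D_U(f,u(h))$ whenever the divergences are finite. Write
$$\nu=\max_j\Big|\frac1n\sum_{i=1}^nv_j(X_i)-\int fv_j\Big|.$$
Theorem 1 of Naito and Eguchi (2013) states that
$$E_f\,\mathcal E(\hat f)\le\frac{\theta^2B_U^2}{M+\theta-1}+\varepsilon+2E_f\,\nu, \tag{3}$$
provided $\int U''(h)(v_i-v_j)^2\le B_U^2$ for all $h\in P$ and all $i,j$.

### 3.2 Related results

*Frank–Wolfe methods.* The algorithm is a close relative of the Frank–Wolfe method with open-loop step sizes. For strongly convex objectives on polytopes, Bach (2021) and Wirth et al. (2023a) obtained the rate $M^{-2}$ under strict complementarity. Affine-invariant versions are in Wirth et al. (2023b).

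The result closest to our upper bound is Theorem 3.6 of Wirth et al. (2023a). It gives the rate $M^{-q/(q-1)}$ for objectives with growth of order $q$, which is our exponent when $q=1+1/\beta$. It requires an interior minimizer, and its constant depends on the distance to the boundary. In our problem the Hessian degenerates only on the boundary, and the example of Sect. 5 satisfies neither interiority nor strict complementarity.

Lower bounds in fixed dimension are known for line search on polytopes (Canon and Cullum 1968) and on strongly convex sets (Halbey et al. 2026). Harks (2026) gives lower bounds for step-size schedules on a fixed quadratic problem.

*Boundedness of greedy iterations.* Our upper bound belongs to the same family as the perceptron cycling theorem (Block and Levin 1970) and the error bounds of Adler et al. (2005). We borrow the idea of a potential defined as a maximum over subspaces from work on polyhedral Skorokhod maps; see Krejčí and Vladimirov (2001). These results concern a fixed metric. We need a constant that is uniform over Hessians with arbitrarily different scales, as in the bound of Stewart (1989) for a single scaled projection. Lemma 3 provides it.

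## 4 Error bounds

### 4.1 Assumptions

**Assumption 1** $U\in C^2[0,\infty)$ and $U(0)=U'(0)=U''(0)=0$. The function $U''$ is nondecreasing, and positive on $(0,\infty)$.

**Assumption 2** (power type) There are $0<\kappa\le\kappa'<\infty$ such that
$$s^{\kappa'}U''(t)\le U''(st)\le s^{\kappa}U''(t)\qquad(0<s\le1,\ t>0).$$

**Assumption 3** $\int v_j^{2+\kappa}<\infty$ for each $j$.

**Example 2** For the β-power divergence with $0<\beta<1$, Assumptions 1 and 2 hold with $\kappa=\kappa'=1/\beta-1$. Assumption 3 then reads $\int\phi_j^{1+\beta}<\infty$, which every bounded density satisfies.

Under Assumptions 1 and 2, integration gives, for $A\ge1$,
$$A^2U(t)\le U(At)\le A^{2+\kappa'}U(t),\qquad \frac{t\,u(t)}{2+\kappa'}\le U(t)\le t\,u(t)\le t^2U''(t). \tag{4}$$
It also gives $u(At)\ge A^{1+\kappa}u(t)$, and therefore
$$\rho(Ar)\le A^p\rho(r),\qquad p=1+\frac1{1+\kappa}<2. \tag{5}$$

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $U$, $\mathcal D$ and $\theta$. They may change from line to line.

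### 4.2 Lemmas

Let $\mathbb V$ be the span of the differences $v_i-v_j$, with functions identified when they agree almost everywhere. Fix any Euclidean inner product on $\mathbb V$. Let $h^*$ minimize $L_U(u(h))$ over $P$, and put
$$\Psi(h)=L_U(u(h))-L_U(u(h^*)).$$
Under Assumptions 1–3, dominated convergence shows that $\Psi$ is $C^2$ on $P$. Its Hessian $H=H(h)$ is given by $\langle Hv,v'\rangle=\int U''(h)vv'$ and does not depend on $f$.

**Lemma 1** *Under Assumptions 1–3,*
$$c\,U(\|h-h^*\|)\le\Psi(h)\le C\qquad(h\in P). \tag{6}$$
*Moreover, there is a constant $B>0$ such that every run satisfies, for all $k$ and $i$,*
$$\langle\nabla\Psi(h_k),v_{j_k}-v_i\rangle\le\eta_k:=B\pi_k+\varepsilon+2\nu. \tag{7}$$

**Lemma 2** *Suppose Assumptions 1–3 hold. Let $\lambda^*$ be a probability vector and $\tau>0$, with $\lambda_1^*\ge\dots\ge\lambda_m^*\ge\tau$ and $\lambda_j^*<\tau$ for $j>m$. Put $Z_0=\mathbb V$ and, for $1\le i\le m$,*
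$$w_i=U''(\lambda_i^*),\qquad Z_i=\{v\in\mathbb V: v=0\text{ a.e. on }\{v_1+\dots+v_i>0\}\}.$$
*If $h$ has a representation $\lambda$ with $\|\lambda-\lambda^*\|_\infty\le\tau/2$, then for $1\le i\le m$,*
$$\langle Hv,v\rangle\ge c_0w_i\operatorname{dist}(v,Z_i)^2\quad(v\in\mathbb V),\qquad \|Hv\|\le C_0w_i\|v\|\quad(v\in Z_{i-1}). \tag{8}$$
*The positive constants $c_0,C_0$ depend only on $U$ and $\mathcal D$.*

**Lemma 3** *Let $\Gamma\subset\mathbb V$ be a finite set with span $W$. Let $\mathbb V=Z_0\supseteq\dots\supseteq Z_m$, $m\ge1$, be subspaces with $W\cap Z_m=\{0\}$, and let $c_0,C_0>0$. These data determine a constant $K$ and a finite family $\mathcal S$ of subspaces of $W$, containing $\{0\}$, such that for all $w_1\ge\dots\ge w_m>0$ there is a function $\omega:\mathcal S\to[0,K/w_m]$ with the following property.*

*Let $\Psi$ satisfy (8) on a convex set $\Omega$, and let $h\in\Omega$ and $\eta>0$. Suppose that for each $S\in\mathcal S$ there is a point $h^S\in(h+S)\cap\Omega$ with $\nabla\Psi(h^S)\perp S$. If $S$ maximizes $\Psi(h^S)+\eta^2\omega(S)$, then $y=\nabla\Psi(h^S)$ satisfies*

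(i) *$\|y-\nabla\Psi(h)\|\le K\eta$;*

(ii) *$\langle y,g\rangle\le0$ for every $g\in\Gamma$ with $\langle\nabla\Psi(h),g\rangle\le\eta$.*

**Remark 1** The remainder in (3) comes from paying an error of order $\pi_k\eta_k$ at every step. Lemma 3 removes this error for comparisons between words of large weight. It is essential that $K$ does not depend on the $w_i$, since these depend on $f$.

### 4.3 Lower bounds

The main lower bound covers (2) and many other mixing coefficients, including ones chosen with knowledge of $M$.

**Theorem 1** *Under Assumption 1, there are a density $f$ and three continuous, compactly supported words with the following property. For every sequence $\bar\pi_k\in(0,1)$ tending to zero, there is $c>0$ such that, almost surely,*
$$\mathcal E(\hat f)\ge c\,U\big(c\,\xi(M^{-1}+\varepsilon)\big) \tag{9}$$
*for all $n,M\ge1$ and all coefficients $\pi_1\ge\dots\ge\pi_{M-1}>0$ with $\pi_k\le\bar\pi_k$. For $\varepsilon=0$ this holds for every run. For $0<\varepsilon\le1$ it holds for the runs that select $\phi_3$ whenever it is admissible and an exact minimizer otherwise.*

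*If Assumption 2 also holds, the right side of (9) can be replaced by $c\rho(M^{-1}+\varepsilon)$. For the β-power divergence with $0<\beta<1$, the words are $C^\infty$ and*
$$\mathcal E(\hat f)\ge c\,(M^{-1}+\varepsilon)^{1+\beta}.$$

Hence no rate faster than $1/M$ is valid for all $U$.

**Corollary 1** *For every positive sequence $\delta_M\to0$ there are a function $U$ satisfying Assumption 1, a density $f$, and three words with $B_U<\infty$, such that every run with $\varepsilon=0$ and coefficients (2) satisfies, almost surely,*
$$\limsup_{M\to\infty}\frac{M\,\mathcal E(\hat f)}{\delta_M}=\infty.$$

A two-point argument gives the corresponding limit for the sampling term.

**Proposition 1** *Under Assumption 1, there are three smooth, compactly supported words and $c>0$ such that, for every $n$, every estimator $\tilde f$ with values in $u(P)$ satisfies*
$$\sup_fE_f\,\mathcal E(\tilde f)\ge c\,\rho(n^{-1/2}).$$

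### 4.4 Matching upper bound

**Theorem 2** *Suppose Assumptions 1–3 hold and the coefficients are (2). There is $C=C(U,\mathcal D,\theta)$ such that for every density $f$, every sample, all $M\ge1$ and $\varepsilon\ge0$, and every run,*
$$\mathcal E(\hat f)\le C\rho(M^{-1}+\varepsilon+\nu).$$
*Moreover, $E_f\,\mathcal E(\hat f)\le C\rho(M^{-1}+\varepsilon+n^{-1/2})$. In particular, for the β-power divergence with $0<\beta<1$ and any fixed finite dictionary of bounded densities,*
$$\sup_fE_f\,\mathcal E(\hat f)\le C\Big(\frac1M+\varepsilon+\frac1{\sqrt n}\Big)^{1+\beta}. \tag{10}$$

**Remark 2** By Theorem 1 and Proposition 1, none of the three terms in (10) admits a larger exponent that is valid for all finite dictionaries. For $\beta=1/2$, the value below one used in the simulations of Naito and Eguchi, the exponent is $3/2$.

**Remark 3** With $M=\lceil\sqrt n\rceil$ and $\varepsilon\le n^{-1/2}$, the bound (10) has order $n^{-(1+\beta)/2}$. This statistical exponent is familiar from empirical risk minimization with uniformly convex losses; see Mendelson (2002) and the discussion in Vijaykumar (2021). Making the optimization term of (3) equally small would require order $n^{(1+\beta)/2}$ steps. Theorem 2 shows that order $\sqrt n$ steps suffice.

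## 5 The three-word dictionary

We now construct the example for Theorem 1. It uses nonnegative $C^\infty$ functions $b_0,\dots,b_3$ with disjoint compact supports. Write $\psi_i=\xi(b_i)$. Let $b_0,b_1,b_2$ each have integral $1/2$, and put $f=2b_0$ and
$$G(t)=\int U(t\psi_1)+\int U((1-t)\psi_2),\qquad0\le t\le1.$$
Then $G''>0$, $G'(0)<0$, and
$$G'(1/2)\ge\int u(\psi_1/2)\psi_1-\tfrac12\max\psi_2.$$
Choose $b_2$ so low and wide that the right side is positive. The minimizer $a$ of $G$ then lies in $(0,1/2)$.

Let $\bar b=u(a\psi_1)+u((1-a)\psi_2)$. Assumption 1 gives $u(st)<s\,u(t)$ for $0<s<1$ and $t>0$, so $\int\bar b<1/2$. We choose $b_3$ to carry the missing mass $1/2-\int\bar b$, and put
$$J(z)=\int U(z\psi_3).$$
Since $J(1)\le\frac12\max\psi_3$, we can take $b_3$ so low and wide that
$$\psi_3\le1,\qquad G(a)+J(1)<\min\{G(0),G(1)\}. \tag{11}$$
The words are
$$\phi_1=b_0+b_1,\qquad\phi_2=b_0+b_2,\qquad\phi_3=b_0+\bar b+b_3.$$
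For the β-power divergence, $\bar b=a^{1/\beta}b_1+(1-a)^{1/\beta}b_2$, so all three are $C^\infty$.

For a probability vector $\lambda$, put $t=\lambda_1+a\lambda_3$ and $z=\lambda_3$. Then
$$h=\sum_j\lambda_jv_j=\psi_0+t\psi_1+(1-t)\psi_2+z\psi_3.$$
Almost surely all observations fall in $\{b_0>0\}$. Hence $L_U$ and $\widehat L_U$ both equal $G(t)+J(z)$ up to additive constants, and
$$\mathcal E(u(h))=G(t)-G(a)+J(z). \tag{12}$$

The best combination gives $\phi_3$ weight zero. Informally, the algorithm keeps selecting it for the following reason. When $t$ is close to $a$, selecting $\phi_1$ or $\phi_2$ overshoots, at a cost of order $\pi_k^2$. Selecting $\phi_3$ avoids the overshoot and costs about $\pi_ku(z)$. The weight $z$ is therefore replenished whenever it falls below order $\xi(\pi_k)$. Appendix B makes this precise.

## 6 Discussion

For $U$ of power type and a fixed finite dictionary satisfying Assumption 3, the remainder $R$ of Naito and Eguchi can be replaced by a multiple of $R\,\xi(R)$, and this order is optimal in the worst case. The example relies on a feature of power means that ordinary mixtures lack. A power mean of densities with $\beta<1$ loses mass, and the word $\phi_3$ restores that mass in a region where the loss is very flat.

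The constant in Theorem 2 may be very large, so (3) remains useful for large or data-dependent dictionaries. Particular dictionaries may also admit faster rates than (10). The Kullback–Leibler and $L_2$ losses do not satisfy Assumption 1 and are not treated here. As in (3), all results concern the estimator before normalization.

## Appendix A: Proofs of lemmas

**Proof of Lemma 1** The upper bound in (6) holds because the $v_j$ are bounded and $\int U(h)\le\max_j\int v_j\phi_j$.

For the lower bound, write $h-h^*=te$ with $t\ge0$ and $\|e\|=1$. Since $h,h^*\ge0$, we have $(1-s)h^*+sh\ge t|e|/4$ pointwise for $s\in[1/4,3/4]$. Taylor's formula, the optimality of $h^*$ and Assumption 2 give
$$\Psi(h)\ge\frac{t^2}4\int U''(t|e|/4)\,e^2\ge\frac{t^2U''(t)}4\int\min\{1,|e|/4\}^{\kappa'}e^2.$$
The last integral is continuous and positive on the unit sphere of $\mathbb V$. With (4), this proves (6).

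As a function of the weights, $\widehat L_U-L_U$ is linear with coefficients bounded by $\nu$ in absolute value. So (1) gives
$$\Psi(h_k)\le\Psi\big(h_k+\pi_k(v_i-v_{j_k})\big)+\pi_k(\varepsilon+2\nu).$$
The Hessian is bounded on $P$. Expanding at $h_k$ and dividing by $\pi_k$ proves (7). □

**Proof of Lemma 2** Put $V_i=v_1+\dots+v_i$ and $V_0=0$. For $j\le i$ we have $\lambda_j\ge\lambda_i^*/2$, so $h\ge\lambda_i^*V_i/2$. Hence
$$\langle Hv,v\rangle\ge w_i\int\min\{1,V_i/2\}^{\kappa'}v^2.$$
The integral is a nonnegative quadratic form on $\mathbb V$ with kernel $Z_i$. This gives the first inequality in (8).

For $j\ge i$ we have $\lambda_j\le3\lambda_i^*/2$. On $\{V_{i-1}=0\}$ it follows that $h\le3\lambda_i^*V_N/2$. As $V_N$ is bounded, Assumption 2 gives $U''(h)\le Cw_iV_N^\kappa$ on that set. Every $v\in\mathbb V$ satisfies $|v|\le C\|v\|V_N$ almost everywhere. Thus, for $v\in Z_{i-1}$ and $v'\in\mathbb V$,
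$$|\langle Hv,v'\rangle|\le Cw_i\|v\|\|v'\|\int V_N^{2+\kappa}.$$
This gives the second inequality. There are finitely many orderings of the words, so the constants can be chosen independently of $\lambda^*$. □

**Proof of Lemma 3** In this proof, constants depend only on $\Gamma$, the $Z_i$, $c_0$ and $C_0$.

*Step 1: the family $\mathcal S$.* For a subspace $S\subseteq W$, define its digits and its type by
$$d_i(S)=\dim(S\cap Z_{i-1})-\dim(S\cap Z_i),\qquad t(S)=\sum_{i=1}^md_i(S)\,(\dim W+2)^{i-1}.$$
Intersecting $S$ with $Z_i$ sets the first $i$ digits to zero and preserves the others.

Let $g\in\Gamma\setminus S$ and $S'=S+\mathbb Rg$. The difference $\dim(S'\cap Z_l)-\dim(S\cap Z_l)$ is nonincreasing in $l$. It equals $1$ at $l=0$ and $0$ at $l=m$. So exactly one digit increases, say the $i$th, and
$$t(S'\cap Z_l)>t(S)\quad(l<i),\qquad S'\cap Z_l=S\cap Z_l\quad(l\ge i). \tag{13}$$
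The equality at $l=i$ implies $g\notin S+Z_i$.

Let $\mathcal S$ consist of the subspaces reachable from $\{0\}$ by moves $S\mapsto(S+\mathbb Rg)\cap Z_l$, with $g\in\Gamma\setminus S$ and $0\le l\le m$, that strictly increase the type. Types are bounded integers, so $\mathcal S$ is finite. Taking $l=0$ shows that $\mathcal S$ is closed under adding a vector of $\Gamma$. By (13) and induction on the number of moves, it is also closed under intersection with each $Z_l$.

*Step 2: the function $\omega$.* For a constant $\Lambda>\sqrt m$ to be chosen below, put
$$\omega(S)=\sum_{i:\,d_i(S)>0}\frac{\Lambda^{2t(S\cap Z_{i-1})}}{w_i}.$$
Write $t=t(S)$. Since the $w_i$ are nonincreasing,
$$\omega(S)-\omega(S\cap Z_i)\le m\Lambda^{2t}/w_i\qquad(1\le i\le m). \tag{14}$$
For $S'$ and $i$ as in (13), the terms of index greater than $i$ are the same in $\omega(S')$ and $\omega(S)$. The $i$th term of $\omega(S')$ is at least $\Lambda^{2t+2}/w_i$. Therefore
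$$\omega(S')-\omega(S)\ge(\Lambda^2-m)\Lambda^{2t}/w_i. \tag{15}$$

*Step 3: comparison with smaller subspaces.* Let $S$ be a maximizer, and put $h^{(i)}=h^{S\cap Z_i}$. Then $h^{(0)}=h^S$ and $h^{(m)}=h$. By convexity, $h^{(0)}$ minimizes $\Psi$ on $(h+S)\cap\Omega$.

Fix $i\ge1$. The vector $v=h^{(i)}-h^{(i-1)}$ lies in $S\cap Z_{i-1}$, so it is orthogonal to $\nabla\Psi(h^{(i-1)})$. Taylor's formula, (8), the maximality of $S$ and (14) give, for every $l$,
$$\frac{c_0}2w_l\operatorname{dist}(v,Z_l)^2\le\Psi(h^{(i)})-\Psi(h^{(i-1)})\le\Psi(h^{(i)})-\Psi(h^{(0)})\le\frac{m\Lambda^{2t}\eta^2}{w_i}.$$
For $l\ge i$ we have $w_l\le w_i$, and so $w_l\operatorname{dist}(v,Z_l)\le C\Lambda^t\eta$.

Let $\Pi_l$ be the orthogonal projection onto $Z_l$, and write
$$v=\sum_{l=i}^m(\Pi_{l-1}-\Pi_l)v+\Pi_mv.$$
The $l$th summand lies in $Z_{l-1}$ and has norm at most $\operatorname{dist}(v,Z_l)$. The last term lies in $Z_{m-1}$. Its norm is at most $C\operatorname{dist}(v,Z_m)$, because $v\in W$ and $W\cap Z_m=\{0\}$. The second inequality in (8) now gives $\|Hv\|\le C\Lambda^t\eta$ throughout $\Omega$. Integrating along the $m$ segments from $h^{(0)}$ to $h^{(m)}$ yields
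$$\|y-\nabla\Psi(h)\|\le C\Lambda^t\eta, \tag{16}$$
where $C$ does not depend on $\Lambda$.

*Step 4: comparison with larger subspaces.* Let $g\in\Gamma$ satisfy $\langle\nabla\Psi(h),g\rangle\le\eta$. If $g\in S$, then $\langle y,g\rangle=0$. Otherwise take $S'$ and $i$ as in (13), and choose $s\in\mathbb R$ with $h^{S'}-h^S\in sg+S$. By (8),
$$\Psi(h^{S'})-\Psi(h^S)\ge s\langle y,g\rangle+\frac{c_0}2w_is^2\operatorname{dist}(g,S+Z_i)^2\ge-\frac{C\langle y,g\rangle^2}{w_i}.$$
Here we used that the distance is positive and takes only finitely many values. The maximality of $S$ and (15) therefore imply
$$|\langle y,g\rangle|\ge c\sqrt{\Lambda^2-m}\,\Lambda^t\eta.$$
On the other hand, (16) gives $\langle y,g\rangle\le C\Lambda^t\eta$. Neither constant depends on $\Lambda$. For a sufficiently large fixed $\Lambda$, the two inequalities force $\langle y,g\rangle<0$. This proves (ii).

Since types are bounded, (i) and $\omega\le K/w_m$ hold for a suitable $K$. □

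## Appendix B: Proofs of theorems

**Proof of Theorem 1** We use the dictionary of Sect. 5. Let $(t_k,z_k)$ be the coordinates of $h_k$, and put $e_k=t_k-a$. By (11), the first word is $\phi_3$, so $z_0=1$. For $k\ge1$,
$$e_k=\pi_k(\sigma_k+\mu_{j_k}),\qquad\sigma_k=\frac{(1-\pi_k)e_{k-1}}{\pi_k},\qquad(\mu_1,\mu_2,\mu_3)=(1-a,-a,0).$$

*Step 1: which word is selected.* Since $0<a<1/2$, we can fix numbers with
$$\tfrac12-a<r_1<\tfrac{1-a}2,\qquad0<r_2<\tfrac a2,\qquad r_1+r_2>a.$$
Put $I=[-r_1,r_2]$ and $\gamma=r_1/(a-r_2)>1$. As $\pi\to0$, uniformly for $\sigma\in I$,
$$\pi^{-2}\{G(a+\pi(\sigma+\mu_j))-G(a)\}\to\tfrac12G''(a)(\sigma+\mu_j)^2.$$
On $I$ we have $|\sigma|<|\sigma+\mu_j|$ for $j=1,2$. Hence there are $c_1>0$ and $\pi_*\in(0,1/2]$ such that
$$G(a+\pi\sigma)+2c_1\pi^2\le G(a+\pi(\sigma+\mu_j))\qquad(\sigma\in I,\ j=1,2,\ \pi\le\pi_*). \tag{17}$$

After decreasing $\pi_*$, the difference $G(a+\pi(\sigma+\mu_1))-G(a+\pi(\sigma+\mu_2))$ is negative at $\sigma=-r_1$ and positive at $\sigma=r_2$. By convexity it is nondecreasing in $\sigma$. So $\phi_1$ is strictly better than $\phi_2$ to the left of $I$, and strictly worse to the right of $I$.

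Put $\zeta=c_2\,\xi(M^{-1}+\varepsilon)$, where $c_2\le1/2$ will be chosen small. Then $\zeta\le c_2\xi(2)$, and the convexity of $u$ gives $u(2\zeta)\le2c_2(M^{-1}+\varepsilon)$. Also $J'(z)\le Cu(z)$ by (11), and $u(2\pi)=o(\pi)$. If $c_2$ and $\pi_*$ are small enough, then for $z\le\zeta$ and $M^{-1}\le\pi\le\pi_*$,
$$J((1-\pi)z+\pi)-J((1-\pi)z)\le C\pi\{u(2\zeta)+u(2\pi)\}\le c_1\pi^2+\pi\varepsilon.$$
Combined with (17), this shows that $\phi_3$ is admissible when $\sigma\in I$. If $\varepsilon=0$, it is the only admissible word.

The runs in the theorem therefore obey the following rule at every step with $z_{k-1}\le\zeta$ and $M^{-1}\le\pi_k\le\pi_*$:
$$j_k=1\ \Rightarrow\ \sigma_k<-r_1,\qquad j_k=2\ \Rightarrow\ \sigma_k>r_2. \tag{18}$$

*Step 2: the final stretch of the run.* Fix $k_0\ge1$ with $\bar\pi_{k_0}\le\pi_*$. Decrease $c_2$ so that $\zeta\le\prod_{k=1}^{k_0}(1-\bar\pi_k)$. Then $z_k\ge\zeta$ for $k\le k_0$.

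Let $k_1\le M-1$ be the last index with $z_{k_1}\ge\zeta$. We shall show that $z_{M-1}\ge c\zeta$, so we may assume $k_1<M-1$. Then $k_1\ge k_0$, and (18) applies on the set
$$\mathcal K=\{k:\ k_1+2\le k\le M-1,\ \pi_k\ge M^{-1}\}.$$
This set is an interval of integers, possibly empty. Let $T_j$ be the sum of $\pi_k$ over the $k\in\mathcal K$ with $j_k=j$, and let $T=T_1+T_2+T_3$. The other coefficients after $k_1$ sum to at most $3/2$. Since $1-\pi\ge e^{-2\pi}$ for $\pi\le1/2$,
$$z_{M-1}\ge\zeta\exp(-2T-3). \tag{19}$$

*Step 3: a bound on $T$.* We follow the positive and negative parts $e_k^+,e_k^-\in[0,1]$ along $\mathcal K$. Selecting $\phi_3$ increases neither. By (18), selecting $\phi_2$ decreases $e^+$ by at least $r_2\pi_k$. Selecting $\phi_1$ increases $e^+$ by at most $\pi_k$. Thus
$$r_2T_2\le1+T_1.$$

Similarly, selecting $\phi_1$ decreases $e^-$ by at least $r_1\pi_k$. The part $e^-$ can increase only at a step with $j_k=2$ and $e_k<0$. At such a step $-(a-r_2)\pi_k<e_k<0$, so the increase is at most $\pi_k$. There are three cases.

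- The index $k$ is the last element of $\mathcal K$. This contributes at most $1$.
- We have $k+1\in\mathcal K$ and $\pi_k>\gamma\pi_{k+1}$. Then $\pi_k\le\frac\gamma{\gamma-1}(\pi_k-\pi_{k+1})$. By monotonicity, these steps contribute at most $\gamma/(\gamma-1)$ in total.
- We have $k+1\in\mathcal K$ and $\pi_k\le\gamma\pi_{k+1}$. Then $\sigma_{k+1}\in[-r_1,0]$, so $j_{k+1}=3$ by (18). These steps contribute at most $\gamma T_3$ in total.

It follows that
$$r_1T_1\le2+\frac\gamma{\gamma-1}+\gamma T_3.$$
Hence $T\le C_2(1+T_3)$, where $C_2$ depends only on $a,r_1,r_2$.

Next, sum the identity $z_k-z_{k-1}=\pi_k(\mathbf 1\{j_k=3\}-z_{k-1})$ over $\mathcal K$. All the values of $z$ involved lie in $[0,\zeta]$, so $T_3\le\zeta(1+T)$. Decrease $c_2$ once more so that $C_2\zeta\le1/2$. Then $T\le2C_2+1$.

By (19), $z_{M-1}\ge c\,\xi(M^{-1}+\varepsilon)$. The function $\psi_3$ is bounded away from zero on a set of positive measure, so $J(z)\ge cU(cz)$. Now (12) proves (9). The version with $\rho$ follows from (4). □

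**Proof of Corollary 1** Put $\tau_j=4^{-j^2}$ for $j\ge1$. Choose integers $M_j$ increasing so fast that $\delta_{M_j}\le\tau_j/j$ and $s_j=1/(M_j\tau_j)$ decreases to zero. Let $U''$ equal $s_j$ on $[2\tau_{j+1},\tau_j]$ and $s_1$ on $[\tau_1,\infty)$, and interpolate linearly on the gaps. With $U(0)=U'(0)=U''(0)=0$, Assumption 1 holds. The words of Theorem 1 are bounded and compactly supported, so $B_U<\infty$.

We have $u(\tau_j)\le s_j\tau_j=1/M_j$, and hence $\xi(1/M_j)\ge\tau_j$. Take $c\le1$ in (9). For $M=M_j$ and large $j$,
$$\mathcal E(\hat f)\ge cU(c\tau_j)\ge\frac c2s_j(c\tau_j-2\tau_{j+1})^2\ge\frac{c^3\tau_j}{8M_j}\ge\frac{c^3j}8\cdot\frac{\delta_{M_j}}{M_j}.\qquad\square$$

**Proof of Proposition 1** Let $\phi_1,\phi_2,\phi_3$ be translates, with disjoint supports, of one smooth compactly supported density. Put $J(z)=\int U(zv_3)$ and $\mu=J'(1)=\int\phi_3v_3$.

Since $\mu<\max v_3$, there is a density $g_1$ supported in $\{\phi_3>0\}$ with $\int g_1v_3>\mu$. Fix $\gamma\in(0,1/2)$ such that, with $\alpha=\gamma\mu/2$, we have $(1-\gamma)\int g_1v_3\ge\mu+\alpha$. Let $g_2$ be a density supported away from all three words.

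Put $\delta=1/(2\sqrt n)$ and $\tau=c\,\xi(\delta)$. If $c$ is small, independently of $n$, then $\tau\le1$ and the convexity of $u$ gives
$$J(\tau)\le\tau\,u(\tau\max v_3)\int v_3\le\alpha\delta\tau/2.$$
Choose a mixture $g$ of $g_1$ and $g_2$ with $(1-\gamma)\int gv_3=\alpha+J'(1-\tau)$, and define
$$f_\pm=(1-\gamma)g+\frac\gamma2\{(1\pm\delta)\phi_1+(1\mp\delta)\phi_2\}.$$
Under $f_\pm$, the loss of the combination with weights $\lambda$ is
$$-\alpha+\{J(\lambda_3)-J'(1-\tau)\lambda_3\}+J(\lambda_1)+J(\lambda_2)\mp\alpha\delta(\lambda_1-\lambda_2).$$
The expression in braces is minimized at $\lambda_3=1-\tau$. Compare with the weights $(\tau,0,1-\tau)$ under $f_+$ and $(0,\tau,1-\tau)$ under $f_-$. For every $\lambda$, the two excess errors sum to at least $2\{\alpha\delta\tau-J(\tau)\}\ge\alpha\delta\tau$.

The Kullback–Leibler divergence between the two sample distributions is
$$n\gamma\delta\log\frac{1+\delta}{1-\delta}\le4n\gamma\delta^2\le\frac12.$$
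By Pinsker's inequality, their total variation distance is at most $1/2$. One of the two expected excess errors is therefore at least $\alpha\delta\tau/4$. Since $\xi$ is concave, this is at least $c\rho(n^{-1/2})$. □

**Proof of Theorem 2**

*Step 1: choice of weights.* We use the theorem of Hoffman (1952). It states that the distance from a point to the solution set of a consistent system of linear inequalities is at most a constant times the largest violation, where the constant depends only on the coefficient matrix. Consequently there is $C_H=C_H(U,\mathcal D)$ with the following property. If $\lambda$ represents $h$ and $h'\in P$, then $h'$ has a representation $\lambda'$ with
$$\|\lambda-\lambda'\|_\infty\le C_H\|h-h'\|. \tag{20}$$

For each $j$, take a representation of $h^*$ whose $j$th coordinate is as large as possible. Let $\lambda^*$ be the average of these $N$ vectors. It represents $h^*$, and by (20) every representation $\lambda$ of any $h\in P$ satisfies
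$$\lambda_j\le N\lambda_j^*+C_H\|h-h^*\|. \tag{21}$$

*Step 2: localization.* Let
$$A=\max_{0\le s\le M-1}\frac{\Psi(h_s)}{\rho(\eta_s)},$$
and let $k$ attain the maximum. We show that $A\le C$. If $k<2\theta$, then $\eta_k\ge B/3$ and the claim follows from (6). So assume $k\ge2\theta$ and $A\ge1$.

There is an integer $0\le\ell<k$ with $2\le\pi_\ell/\pi_k\le3$. Put $\eta=\eta_\ell$ and
$$\Omega=\{h\in P:\Psi(h)\le A\rho(\eta)\}.$$
This set is convex and contains $h_\ell,\dots,h_k$. For $h\in\Omega$, (4) and (6) give $U(\|h-h^*\|)\le CA\,U(\xi(\eta))$, and then $\|h-h^*\|\le C\sqrt A\,\xi(\eta)$. Hence there is a constant $C_1\ge1$ such that
$$C_H\|h-h^*\|\le\tau/2\quad(h\in\Omega),\qquad\text{where }\tau=C_1\sqrt A\,\xi(\eta). \tag{22}$$

Call $j$ *heavy* if $\lambda_j^*\ge\tau$ and *light* otherwise. Number the heavy words $1,\dots,m$ in order of decreasing weight. By (20) and (22), each point of $\Omega$ has a representation within $\tau/2$ of $\lambda^*$. Lemma 2 therefore applies throughout $\Omega$.

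*Step 3: the potential.* Suppose first that $m\ge1$. Let $\Gamma=\{v_i-v_j:i,j\le m\}$, with span $W$. Elements of $W$ vanish outside $\{v_1+\dots+v_m>0\}$, so $W\cap Z_m=\{0\}$.

For $h\in\Omega$ and a subspace $S\subseteq W$, let $h^S$ minimize $\Psi$ over $(h+S)\cap P$. Then $h^S\in\Omega$, so it has a representation in which every heavy weight is at least $\tau/2$. Small movements from $h^S$ in any direction of $W$ thus remain in $P$, and $\nabla\Psi(h^S)\perp S$.

Lemma 3 now applies. Only finitely many ordered sets of heavy words are possible, so $K$ depends only on $U$ and $\mathcal D$. Define
$$\Phi(h)=\max_{S\in\mathcal S}\big\{\Psi(h^S)-\eta^2(K/w_m-\omega(S))\big\}.$$
We have $w_m\ge U''(\tau)\ge u(\tau)/\tau\ge\eta/\tau$. Since $\{0\}\in\mathcal S$,
$$\Psi(h)-K\eta\tau\le\Phi(h)\le\Psi(h). \tag{23}$$
If $m=0$, take $\mathcal S=\{\{0\}\}$ and $\Phi=\Psi$. Then (23) and the argument below remain valid.

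*Step 4: one iteration.* Let $\ell<s\le k$. Let $S$ attain the maximum in $\Phi(h_s)$, and put $y=\nabla\Psi(h_s^S)$. The point $h'=(1-\pi_s)h_{s-1}^S+\pi_sh^*$ lies in $P$ and satisfies
$$h_s^S-h'\in\pi_s(v_{j_s}-h^*)+S.$$
Since $y\perp S$ and $\Psi(h^*)=0$, convexity gives
$$\Psi(h_s^S)\le\Psi(h')+\pi_s\langle y,v_{j_s}-h^*\rangle\le(1-\pi_s)\Psi(h_{s-1}^S)+\pi_s\sum_i\lambda_i^*\langle y,v_{j_s}-v_i\rangle.$$

Now use (7), together with $\eta_s\le\eta$. By Lemma 3(i), each inner product in the sum is at most $C\eta$. By Lemma 3(ii), it is nonpositive when both $j_s$ and $i$ are heavy. The light words have total $\lambda^*$-weight at most $N\tau$. Since the quantity subtracted in the definition of $\Phi$ is nonnegative, we obtain
$$\Phi(h_s)\le(1-\pi_s)\Phi(h_{s-1})+C\eta\pi_s\big(\mathbf 1\{j_s\text{ is light}\}+\tau\big). \tag{24}$$

*Step 5: summation.* Put
$$q_s=\pi_s\prod_{r=s+1}^k(1-\pi_r),\qquad Q=\prod_{s=\ell+1}^k(1-\pi_s).$$
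Then $h_k=\sum_{s=0}^kq_sv_{j_s}$ and $\sum_{s=0}^kq_s=1$. By (21) and (22), the sum of $q_s$ over the steps that select a light word is at most $N(N+1)\tau$. Iterating (24) and using (23) gives
$$A\rho(\eta_k)=\Psi(h_k)\le Q\Psi(h_\ell)+C\eta\tau\le(QA+C\sqrt A)\,\rho(\eta_\ell). \tag{25}$$

Since $\theta\ge2$,
$$1-\pi_s\le\Big(1-\frac1{s+\theta}\Big)^2=\Big(\frac{\pi_s}{\pi_{s-1}}\Big)^2,$$
so $Q\le(\pi_k/\pi_\ell)^2$. Also $\eta_\ell/\eta_k\le\pi_\ell/\pi_k$, so (5) gives $\rho(\eta_\ell)\le(\pi_\ell/\pi_k)^p\rho(\eta_k)$. Substituting both bounds into (25) yields
$$A\le2^{p-2}A+C\sqrt A.$$
As $p<2$, we conclude that $A\le C$. Since $\eta_{M-1}\le C(M^{-1}+\varepsilon+\nu)$, the first assertion follows from (5).

Finally, put $R=M^{-1}+\varepsilon+n^{-1/2}$. By (5),
$$\rho(M^{-1}+\varepsilon+\nu)\le(1+\nu/R)^2\rho(R).$$
The $v_j$ are bounded and finite in number, so $E_f\,\nu^2\le C/n\le CR^2$. Taking expectations completes the proof. □
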